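\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}

\title{Fast Periodic Switching Minimises Epidemic Growth in Heterogeneous\\ Reciprocal SEIR Models with a Short Latent Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Executive Summary}: We ask how a given fraction of open time should be scheduled so that an epidemic grows as slowly as possible. Every measurable schedule is allowed, including partial and irregular lockdowns, and switching is free. We solve this problem for linearised multi-group SEIR models with a sufficiently short mean latent period $\eps$. Contacts must be reciprocal and remain connected in lockdown, and lockdown must change the distribution of infection among the groups. The minimum is then attained by an exactly periodic policy, with one open block and one lockdown block per period. Its period is asymptotic to an explicit multiple of $\eps^{2/3}$. For a well mixed population with two infectious classes we treat every latent period. There the least growth rate is the convex envelope of the growth rates of these periodic policies.

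\smallskip
\noindent{\bf Disclaimer}: The objective is the growth rate at fixed susceptibility, and partial lockdowns are charged in proportion to their strength. We give no numerical value for the bound on $\eps$ in the multi-group theorem. The SIDARTHE model is not covered.

\section*{Author summary}

\begin{itemize}
\item {\bf Why?} Short, regular cycles of work and lockdown were proposed because they are predictable and robust. It is natural to ask whether some other schedule would control the epidemic better.
\item {\bf What is found?} In the heterogeneous, reciprocal, short-latency setting above, no schedule does better than a regular cycle of the right length.
\item {\bf What does it mean?} In that setting predictability costs nothing in growth rate, and the best switching frequency is finite.
\end{itemize}

\section*{Introduction}

Bin et al.~\cite{Bin} introduced the Fast Periodic Switching Policy (FPSP) $[X,Y]$, which repeats $X$ open days and $Y$ lockdown days. They proved that the epidemic approaches that of an averaged model as the period $X+Y$ tends to zero. On this basis, supported by simulations, they recommended the shortest feasible period. They also listed the delay between exposure and infectiousness as a possible source of synchronisation effects outside their analysis. Two questions remain. Is an FPSP the best use of the available open time? If so, what is the best period?

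Related work compares policies within a prescribed family. Karin et al.~\cite{Karin} proposed cycles designed to exploit the latent period. Hindes, Bianco and Schwartz~\cite{Hindes} found closure periods that minimise outbreak size among periodic closures in SEIR-like models. For patch models with symmetric dispersal and no latent stage, growth decreases with frequency~\cite{Katriel}. Monmarch\'e, Schreiber and Strickler~\cite{MSS} expand the growth rates of periodic and Markovian switching in the fast and slow limits. Results over all schedules have concerned other objectives. A single lockdown minimises the final size of an SIR epidemic under a finite budget~\cite{BL}, and stability under arbitrary switching reduces to periodic signals in dimension three~\cite{BM}.

We prove that an FPSP of finite period is a global minimiser of the growth rate, for any number of groups, under the assumptions in the summary. To our knowledge, the literature contains no such theorem. Neither periodicity, nor on--off operation, nor a time scale is built into the optimisation problem.

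The closest precedent comes from materials science. M\"uller~\cite{Muller} proved exact periodicity of the minimisers of a one-dimensional energy in which an interface cost competes with a nonlocal term. A similar competition operates here, and it produces a similar cube-root law. Our proof also uses the logarithmic functional of Donsker and Varadhan~\cite{DV}, slow--fast decoupling~\cite{KKO}, and storage functions for periodic optimal control~\cite{MG}. The two-class theorem uses the idea of cutting planar trajectories at their crossings, as in Leizarowitz and Mizel~\cite{LM}.

\section*{Results}

Part (i) defines the problem. Part (ii) explains why a finite period is selected, and Part (iii) introduces the two-class model.

\subsection*{(i) The model and the admissible schedules}

Let $E,I\in\R^d$ count the exposed and infectious individuals in $d$ groups. At fixed susceptibility they satisfy
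\begin{equation}\label{model}
\dot E=(K_-+\sigma(t)V)I-E/\eps,\qquad \dot I=E/\eps-\Gamma I,\qquad V=K_+-K_- .
\end{equation}
Here $K_+$ and $K_-$ are the transmission matrices of open and lockdown days, and $\Gamma=\diag(\gamma_1,\dots,\gamma_d)$ contains the positive removal rates.

A \emph{schedule} is a measurable function $\sigma$ with values in $[0,1]$. Its \emph{duty-cycle} is $\lim_{t\to\infty}t^{-1}\int_0^t\sigma$, when this limit exists. An \emph{on--off} schedule takes only the values $0$ and $1$ and switches finitely often in bounded time. Its intervals of constancy are its \emph{runs}. If $\Phi_\sigma(t)$ is the propagator of \eqref{model}, the growth rate is
\[
\Lambda(\sigma)=\liminf_{t\to\infty}t^{-1}\log\|\Phi_\sigma(t)\| .
\]
We write $\Lambda[X,Y]$ for the growth rate of an FPSP and $\Lambda_{\rm av}(\alpha)$ for that of the constant schedule $\sigma\equiv\alpha$. The latter is the averaged model of \cite{Bin}.

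Put $A_\pm=K_\pm-\Gamma$. We make three assumptions.
\begin{itemize}
\item[H1:] \emph{Reciprocity.} After a common positive diagonal change of units, $K_+$ and $K_-$ are symmetric. We use these units in Theorem~1 and its proof.
\item[H2:] \emph{Connectivity.} $K_+\ge K_-\ge0$ entrywise, and $K_-$ is irreducible.
\item[H3:] \emph{Heterogeneity.} $A_+$ and $A_-$ have no common positive eigenvector.
\end{itemize}
Assumption H1 allows two arbitrary symmetric contact networks, with group-dependent sizes, susceptibilities and infectivities.

\subsection*{(ii) Why a finite period is selected}

Three effects determine the optimum when $\eps$ is small. Alternating between the two extremes, on a time scale longer than $\eps$, lowers the growth rate by order $\eps$ relative to the averaged model. Each switch gives back an amount of order $\eps^2$ in log-prevalence. Finally, during a run of length $x$ the infection moves towards the groups that the current mode favours, at a cost of order $x^3$. The last two effects balance when $x$ is of order $\eps^{2/3}$. Theorem~1 shows that the resulting optimum is exactly periodic for each sufficiently small $\eps>0$.

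\subsection*{(iii) Well mixed populations with several infectious classes}

Suppose that an exposed individual enters class $i$ with probability $\pi_i>0$, and that this class has infectivity $c_i>0$. Then $K_\pm=\beta_\pm\pi c^\top$ with $0<\beta_-<\beta_+$. Assumptions H1 and H2 hold, and H3 holds as soon as two removal rates differ. With two classes, such as undetected and isolated cases, the model is
\begin{equation}\label{two}
\dot E=\beta(t)(c_1I_1+c_2I_2)-E/\eps,\qquad \dot I_i=\pi_iE/\eps-\gamma_iI_i\quad(i=1,2),
\end{equation}
where $E$ is now scalar and $\beta=\beta_-+\sigma(\beta_+-\beta_-)$. Theorem~2 treats \eqref{two} for every $\eps>0$.

\section*{Materials and methods}

\subsection*{\em Mathematical results}

We write $\rho$ for the spectral radius and $\lambda(M)$ for the largest eigenvalue of a symmetric matrix $M$. Fix $\alpha\in(0,1)$. Let $r$ be the positive unit eigenvector of $\bar A=\alpha A_++(1-\alpha)A_-$, and define
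\[
m=|Vr|^2,\qquad \theta=(Vr)^\top\big(\lambda(\bar A)\Id-\bar A\big)Vr,\qquad
\tau=\left(\frac{6m}{\theta\,\alpha^2(1-\alpha)^2}\right)^{1/3}.
\]
By H3, $Vr$ is not a multiple of $r$. Hence $m>0$ and $\theta>0$.

\bigskip
\noindent{\bf Theorem 1} Assume H1--H3 and fix $\alpha\in(0,1)$. There is $\eps_0>0$ such that for every $\eps\in(0,\eps_0)$ there are $T_\eps>0$ and $\kappa>0$ with the following properties. Put $\Lambda_*=\Lambda[\alpha T_\eps,(1-\alpha)T_\eps]$.
\begin{itemize}
\item[(a)] For every schedule $\sigma$ and every $t>0$,
\begin{equation}\label{main}
\log\rho(\Phi_\sigma(t))\ \ge\ \Lambda_*t+\kappa\int_0^t(\sigma(s)-\alpha)\,ds .
\end{equation}
In particular, this FPSP minimises $\Lambda$ among all schedules with duty-cycle at least $\alpha$.
\item[(b)] Up to a shift of time, it is the only periodic on--off schedule with duty-cycle $\alpha$ and growth rate $\Lambda_*$.
\item[(c)] As $\eps\to0$,
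\[
T_\eps=(\tau+o(1))\,\eps^{2/3},\qquad
\Lambda_*=\Lambda_{\rm av}(\alpha)-\alpha(1-\alpha)m\,\eps+\Big(\frac{3m}{2\tau}+o(1)\Big)\eps^{4/3}.
\]
\end{itemize}
\hfill$\triangleleft$

\medskip
\noindent{\bf Comment A:}
\begin{itemize}
\item[A1:] Inequality \eqref{main} holds for each schedule separately. It therefore covers schedules generated at random or by feedback.
\item[A2:] The sign of $\Lambda_*$ also decides suppression when susceptibles are depleted, that is, when row $i$ of the transmission matrix is multiplied by $S_i(t)/S_i(0)\le1$. If $\Lambda_*<0$, infections decay exponentially under the FPSP, by comparison with \eqref{model}. If $\Lambda_*>0$, there is $\eta>0$ such that some group loses at least a fraction $\eta$ of its susceptibles, for every nonzero seed and every schedule with duty-cycle at least $\alpha$. Indeed, the unit-time propagators of \eqref{model} have uniformly positive entries. If depletion stayed below $\eta$, each entry would shrink by at most a factor $1-O(\eta)$. For small $\eta$, \eqref{main} would then force unbounded growth.
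\end{itemize}

For the next statement, \emph{time-sharing} between two policies means alternating them in blocks of lengths $k\vartheta$ and $k(1-\vartheta)$, $k=1,2,\dots$, with $\vartheta\in(0,1)$ fixed.

\bigskip
\noindent{\bf Theorem 2} Consider \eqref{two} with $\gamma_1\ne\gamma_2$ and any $\eps>0$. Let $\mathcal E$ be the largest convex function on $(0,1)$ such that $\mathcal E(X/(X+Y))\le\Lambda[X,Y]$ for all $X,Y>0$. For every $\alpha\in(0,1)$ the following hold.
\begin{itemize}
\item[(a)] The least growth rate among all schedules with duty-cycle $\alpha$ is $\mathcal E(\alpha)$.
\item[(b)] It is attained by one FPSP or by time-sharing between two policies, each of which is an FPSP, permanent opening or permanent lockdown.
\item[(c)] $\mathcal E(\alpha)<\Lambda_{\rm av}(\alpha)$.\hfill$\triangleleft$
\end{itemize}

\medskip
\noindent{\bf Comment B:} Let $\lambda_\pm$ be the growth rates of the two permanent modes. If $\Lambda_{\rm av}(\alpha)\le\alpha\lambda_++(1-\alpha)\lambda_-$ for some $\alpha\in(0,1)$, then $\mathcal E$ falls below this chord. By (b), a single FPSP is then globally optimal at some duty-cycle. For example, measure time in days and take $\eps=2$, $(\gamma_1,\gamma_2)=(0.05,0.5)$, $\pi_1=1/9$, $c_1=c_2=1$, and $\beta_\pm$ such that $(\lambda_-,\lambda_+)=(-0.04,0.15)$. The chord reaches zero at $\alpha\approx0.21$, whereas $\Lambda_{\rm av}$ does so at $\alpha\approx0.30$. The condition therefore holds.

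\section*{Discussion and Concluding Remarks}

\subsection*{Main findings}

\begin{itemize}
\item Under H1--H3 and for short latency, minimising growth over all schedules of a given duty-cycle selects an FPSP. Its period is of order $\eps^{2/3}$ and is computed, to leading order, from the averaged model.
\item With two well mixed infectious classes, FPSPs determine the whole trade-off between open time and growth, for any latent period.
\item In both settings a finite frequency strictly improves on infinitely fast switching.
\end{itemize}

\subsection*{Concluding remarks}

These theorems justify the form of the policy in \cite{Bin} for the models considered, and they qualify the advice to switch as fast as possible. We do not know whether Theorem~2 extends to three or more infectious classes. Non-exponential latent periods and explicit values of $\eps_0$ also remain to be treated.

\section*{Appendix}

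Both proofs use a standard averaging fact. On a bounded time interval, on--off schedules are weak-$*$ dense among all schedules, and $\Phi_\sigma(t)$ is weak-$*$ continuous in $\sigma$ \cite[Theorem~1]{Sontag}.

\subsection*{Proof of Theorem 1}

Throughout, $\eps$ is small and $h=\eps^{2/3}$, so that $h^3=\eps^2$. The positive constants $c,C$ depend only on $K_\pm$, $\Gamma$ and $\alpha$. A quantity is \emph{negligible} if it is $O(\eps^k)$ for every $k$. Products, quotients, square roots and logarithms of vectors are taken entrywise.

The plan is to write log-growth as a term linear in open and lockdown time, plus one excess per run. Only runs of length $O(\eps)$ can have negative excess. In a minimising schedule, each such run is followed by a run whose excess is much larger.

\paragraph{Step 1: a priori bounds.}
Call a positive solution of \eqref{model} on $\R$ \emph{regular} if $e^{t/\eps}E(t)\to0$ as $t\to-\infty$. Define the past and future averages
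\[
\sigma^{\leftarrow}(t)=\frac1\eps\int_0^\infty e^{-u/\eps}\sigma(t-u)\,du,\qquad
\sigma^{\rightarrow}(t)=\frac1\eps\int_0^\infty e^{-u/\eps}\sigma(t+u)\,du .
\]
We claim that regular solutions satisfy
\begin{equation}\label{apriori}
|\dot I|\le C|I|,\qquad \min_iI_i\ge c|I|,\qquad \eps\ddot I=(\sigma-\sigma^{\leftarrow})VI+O(\eps|I|).
\end{equation}
We have
\[
\frac{E(t)}\eps=\frac1\eps\int_0^\infty e^{-u/\eps}\big(K_-+\sigma(t-u)V\big)I(t-u)\,du .
\]
Since $\dot I\ge-\Gamma I$, we have $I(t-u)\le e^{Cu}I(t)$. This gives the first bound, and then $|I(t-u)-I(t)|\le Cue^{Cu}|I(t)|$. Hence $E/\eps=(K_-+\sigma^{\leftarrow}V)I+O(\eps|I|)$, and the third bound follows from $\eps\ddot I=\dot E-\eps\Gamma\dot I$. The integral formula also gives $I_i(t+1)\ge cI_j(t)$ whenever $(K_-)_{ij}>0$ or $i=j$. By irreducibility, $I_i(t)\ge c|I(t-d)|$, which yields the second bound.

\paragraph{Step 2: slow and fast coordinates.}
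Put $H=\Id+\eps\Gamma$ and use the state $W=(H^{-1/2}(E+I),\ \eps H^{-1/2}\dot I)$. In a mode with $A=K-\Gamma$, the system becomes $\dot W=\mathcal LW$, where
\[
\mathcal L=\begin{pmatrix}\tilde A&-\tilde A\\ \tilde A&-\tilde A-H/\eps\end{pmatrix},\qquad \tilde A=H^{-1/2}AH^{-1/2}.
\]
With $J=\diag(\Id,-\Id)$, the matrix $J\mathcal L$ is symmetric.

By the implicit function theorem, the equation $HN=\eps(\Id-N)\tilde A(\Id-N)$ has a solution $N=\eps A+O(\eps^2)$. Its graph is $\mathcal L$-invariant, and so is the $J$-orthogonal complement of the graph. The matrix
\[
\mathcal O=\begin{pmatrix}\Id&N^\top\\N&\Id\end{pmatrix}\diag\big((\Id-N^\top N)^{-1/2},(\Id-NN^\top)^{-1/2}\big)
\]
satisfies $\mathcal O^\top J\mathcal O=J$. Hence $\mathcal O^{-1}\mathcal L\mathcal O=\diag(A^\eps,B^\eps)$ with symmetric blocks, and
\begin{equation}\label{blocks}
A^\eps=\tilde A-\eps A^2+O(\eps^2),\qquad B^\eps=-\Id/\eps+O(1).
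\end{equation}
We call the two halves of $\mathcal O^{-1}W$ the slow and fast coordinates of the mode.

At a switch, coordinates change by $\mathcal O_-^{-1}\mathcal O_+=J\mathcal O_-^\top J\mathcal O_+$ or by its inverse. The off-diagonal blocks of these matrices are $O(\eps)$. Their upper left blocks are $S$ and $S^\top$, where
\[
S=\Id+\eps^2\big(\tfrac12A_-^2-A_-A_++\tfrac12A_+^2\big)+O(\eps^3).
\]
Write the polar decomposition as $S=\Omega\Sigma^2$. Then $\Omega=\Id+O(\eps^2)$ is orthogonal and
\[
\Sigma=\Sigma^\top=\Id+\tfrac14\eps^2V^2+O(\eps^3).
\]
Rotate the slow coordinates of the lockdown mode by $\Omega^\top$. This preserves symmetry and \eqref{blocks}, and both upper left blocks become $\Sigma^2$.

At the start of a run, describe the state by $\zeta=(z,f)$. Here $\Sigma z$ is the slow coordinate of the mode that begins, and $f/\eps$ is the fast coordinate of the other mode. A run of mode $\pm$ and length $x$ acts by a linear map $\zeta'=\mathcal M_\pm(x)\zeta$ of the form
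\begin{equation}\label{map}
z'=P_\pm(x)z+R_1f',\qquad f'=e^{xB_\pm^\eps}(\eps^2R_2z+R_3f),\qquad P_\pm(x)=\Sigma e^{xA^\eps_\pm}\Sigma .
\end{equation}
The matrices $R_i$ are bounded and do not depend on $x$. For $x/h$ in a compact subset of $(0,\infty)$, the difference $\mathcal M_\pm(x)-\diag(P_\pm(x),0)$ is negligible, and so are its first two derivatives.

Along a regular solution, \eqref{apriori} shows that the slow coordinates of either mode equal $I+O(\eps|I|)$ and that the fast ones are $O(\eps|I|)$. Thus the directions of the slow coordinates, and of $z$, stay in a fixed compact set of positive directions. Moreover,
\begin{equation}\label{fast}
|f|\le C\eps^2|z|,\qquad |f'|\le C\eps^2e^{-x/(2\eps)}|P_\pm(x)z|\qquad(x\ge0).
\end{equation}

\paragraph{Step 3: a very short run is followed by a long one.}
Let $W$ be a regular solution for an on--off schedule $\sigma$. Let $\widetilde W$ be a regular solution for the reversed schedule $\sigma(-\,\cdot)$. Since $J\mathcal L_\pm$ is symmetric,
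\[
Z=\widetilde W(-t)^\top JW(t)
\]
is independent of $t$. Shift one bounded run by a small time $s$, keeping $W$ fixed before the change and $\widetilde W(-\,\cdot)$ fixed after it. Denote the new value by $Z(s)$. Call the run \emph{stable} if $Z''(0)\ge0$.

\emph{Claim. For each $M\ge1$ there is $\delta\in(0,1)$ such that, for all small $\eps$, a stable run of length less than $M\eps$ cannot be followed by a stable run of length at most $\delta$.}

Consider an open run $[t_1,t_2]$ of length $x\le1$. Let $p(t)$ be the $I$-component of $\widetilde W(-t)$, and normalise so that $|p(t_1)|=|I(t_1)|=1$. The matrix $\Delta=\mathcal L_+-\mathcal L_-$ sends the state $(E,I)$ to $(VI,0)$. Hence $\Delta^2=0$, and
\[
\phi(t):=\widetilde W(-t)^\top J\Delta W(t)=p(t)^\top VI(t).
\]
The shift replaces $\mathcal P=e^{x\mathcal L_+}$ by $e^{-s\mathcal L_-}\mathcal Pe^{s\mathcal L_-}$. The second derivative of this matrix at $s=0$ is
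\[
[\mathcal L_-,[\mathcal L_-,\mathcal P]]=[\Delta,\mathcal L_+]\mathcal P-\mathcal P[\Delta,\mathcal L_+]-2\Delta\mathcal P\Delta .
\]
Therefore
\[
Z''(0)=\dot\phi(t_2)-\dot\phi(t_1)-2p(t_2)^\top V\Theta(x)VI(t_1),
\]
where $\Theta(x)w$ is the value of $I(x)$ for the open mode started from $(E,I)=(w,0)$. For that solution, $E+I=w+O(x|w|)$ and $E=e^{-x/\eps}w+O(x|w|)$. Thus $\Theta(x)=(1-e^{-x/\eps})\Id+O(x)$.

Put $k=p(t_1)^\top V^2I(t_1)$. Since $V\ge0$ is symmetric and nonzero, \eqref{apriori} gives $k\ge c$. Applying \eqref{apriori} to both solutions gives, on the run,
\[
\ddot\phi=\eps^{-1}(2-\sigma^{\leftarrow}-\sigma^{\rightarrow})(k+O(x))+O(1).
\]
On the run, $1-\sigma^{\leftarrow}$ decays at rate $1/\eps$ forwards from $t_1$, and $1-\sigma^{\rightarrow}$ does so backwards from $t_2$. Integrating, we obtain
\[
Z''(0)=-k(1-e^{-x/\eps})\big(\sigma^{\leftarrow}(t_1)+\sigma^{\rightarrow}(t_2)\big)+O(x).
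\]
Since $x/(1-e^{-x/\eps})\le x+\eps$, a stable open run satisfies $\sigma^{\leftarrow}(t_1)\le C(x+\eps)$. Replacing $(V,\sigma)$ by $(-V,1-\sigma)$ gives the same bound for $1-\sigma^{\leftarrow}$ at the start of a stable lockdown run.

Suppose now that a stable lockdown run $[t_0,t_1]$ is shorter than $M\eps$. For small $\eps$ we have $\sigma^{\leftarrow}(t_0)\ge1/2$, so $\sigma^{\leftarrow}(t_1)\ge e^{-M}/2$. If the next run is stable and has length at most $\delta$, then $\sigma^{\leftarrow}(t_1)\le C(\delta+\eps)$. This is impossible when $\delta$ and $\eps$ are small enough. The other order of modes is symmetric, and the claim follows.

\paragraph{Step 4: the cost of one run.}
Let $T=h\hat T$ with $\hat T\in[\tau/2,2\tau]$. All estimates in this step are uniform in $\hat T$. Put
\[
X_+=\alpha T,\quad X_-=(1-\alpha)T,\quad P_\pm=P_\pm(X_\pm),\quad A_*^\eps=\alpha A^\eps_++(1-\alpha)A^\eps_- .
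\]
Let $r^\eps=r+O(\eps)$ be the top unit eigenvector of $A_*^\eps$. Taylor expansion gives
\[
P_+^{1/2}P_-P_+^{1/2}=e^{TA_*^\eps}+O(h^3).
\]
The top eigenvalue $\rho_0$ of this symmetric matrix is therefore separated from the others by at least $ch$. Its unit eigenvector is $w=r^\eps+O(h^2)$. Set $u_\pm=P_+^{\mp1/2}w$ and $\nu=u_+u_-$. Then $\nu$ is a positive probability vector, and
\begin{equation}\label{orbit}
P_+u_+=u_-,\qquad P_-u_-=\rho_0u_+,\qquad \sqrt\nu=r^\eps+O(h^2).
\end{equation}

For $z>0$, let $\ell(z)=\sum_i\nu_i\log z_i$, and let $\xi$ be the class of $\log(z/\sqrt\nu)$ in $\R^d/\R\mathbf1$. Along $\dot z=A_\pm^\eps z$, symmetry of $A^\eps_\pm$ gives
\[
\frac{d}{dt}\ell(z)=a^0_\pm+D_\pm(\xi),\qquad a^0_\pm=\sqrt\nu^{\,\top}A_\pm^\eps\sqrt\nu,\qquad
D_\pm(\xi)=\sum_{i,j}\sqrt{\nu_i\nu_j}\,(A_\pm^\eps)_{ij}\big(\cosh(\xi_i-\xi_j)-1\big).
\]
Let $v$ be the class of $(Vr)/r$, which is nonzero by H3. Put $v_+=(1-\alpha)v$ and $v_-=-\alpha v$. On each compact set of values of $\xi$, for small $\eps$,
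\begin{equation}\label{flow}
D_\pm(\xi)\ge c|\xi|^2,\qquad \dot\xi=v_\pm+O(|\xi|)+o(1).
\end{equation}
The first bound uses H2 and $A_\pm^\eps=A_\pm+O(\eps)$. The vector field for $\xi$ is smooth, with derivatives bounded uniformly in $\eps$. Similarly,
\[
\ell(\Sigma z)-\ell(z)=\eps^2j(\xi),
\]
where $j$ has uniformly bounded derivatives on compact sets and $j(0)\to m/4$.

Let $\xi_t$ be the coordinate of $e^{tA_\pm^\eps}\Sigma z$, so that $\xi_0=\xi+O(\eps^2)$. Then
\begin{equation}\label{gain}
G_\pm(\xi,x):=\ell(P_\pm(x)z)-\ell(z)=a_\pm^0x+\int_0^xD_\pm(\xi_t)\,dt+\eps^2\big(j(\xi)+j(\xi_x)\big).
\end{equation}
Introduce the quadratic forms $Q_\pm(\xi)=\frac12\sum_{i,j}r_ir_j(A_\pm)_{ij}(\xi_i-\xi_j)^2$. They are positive definite on $\R^d/\R\mathbf1$, and $\alpha Q_+(v)+(1-\alpha)Q_-(v)=\theta$.

Rescale by $\xi=h\hat\xi$ and $x=h\hat x$. The rescaled vector field converges to the constant $v_\pm$, and $h^{-2}D_\pm(h\hat\xi)$ converges to $Q_\pm(\hat\xi)$. Both converge with all derivatives on compact sets. It follows that, in $C^2$ on compact sets,
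\begin{equation}\label{limit}
h^{-3}\big(G_\pm-a_\pm^0x\big)\longrightarrow
\frac m2+\hat x\,Q_\pm\Big(\hat\xi+\frac{\hat x}2v_\pm\Big)+\frac{\hat x^3}{12}Q_\pm(v_\pm).
\end{equation}

\paragraph{Step 5: the choice of period.}
Let $F(X_+,X_-)=\log\rho(\mathcal M_-(X_-)\mathcal M_+(X_+))=T\Lambda[X_+,X_-]$. This function is smooth, because the monodromy matrix of \eqref{model} is positive. The product $P_-P_+$ is conjugate, by a uniformly bounded similarity, to a symmetric matrix with spectral gap at least $ch$. A negligible perturbation therefore has a negligible effect on its top eigenvalue and eigenvectors. In particular, $F-\log\rho_0$ is negligible.

The coordinate $\xi$ of $u_\pm$ is the class of $\frac12\log(u_\pm/u_\mp)$, which equals $-X_\pm v_\pm/2+o(h)$. By \eqref{orbit}, $\log\rho_0$ is the sum of the two values of $G_\pm$ at these points. Also $a_+^0X_++a_-^0X_-=T(\lambda(A_*^\eps)+O(h^4))$. Thus \eqref{limit} gives
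\begin{equation}\label{period}
\Lambda[X_+,X_-]=\lambda(A_*^\eps)+h^2\left(\frac m{\hat T}+\frac{\theta\alpha^2(1-\alpha)^2}{12}\hat T^2+o(1)\right).
\end{equation}
The function of $\hat T$ in this expansion has its only minimum at $\tau$, with value $3m/(2\tau)$.

Let $T_\eps$ minimise the left side of \eqref{period} over $[h\tau/2,2h\tau]$. Then $T_\eps/h\to\tau$, so the minimum is interior. From now on $T=T_\eps$. With $a_\pm=\partial F/\partial X_\pm$, stationarity of $F/T$ reads
\begin{equation}\label{euler}
F=a_+X_++a_-X_- .
\end{equation}
Now $\Lambda_{\rm av}(\alpha)$ is the top eigenvalue of the slow block \eqref{blocks} for $A=\bar A$. Since $\alpha A_+^2+(1-\alpha)A_-^2=\bar A^2+\alpha(1-\alpha)V^2$, we get
\[
\lambda(A_*^\eps)=\Lambda_{\rm av}(\alpha)-\alpha(1-\alpha)m\eps+O(\eps^2).
\]
Together with \eqref{period}, this proves (c).

\paragraph{Step 6: an exact storage function.}
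Let $\zeta_\pm$ and $\eta_\pm$ be right and left top eigenvectors of $\mathcal M_\mp(X_\mp)\mathcal M_\pm(X_\pm)$, with $\eta_\pm^\top\zeta_\pm=1$. Up to negligible errors we may take $\zeta_\pm=(u_\pm,0)$ and $\eta_\pm=(u_\mp,0)$. Put $\varphi=e^{-\ell(z)}f$ and define
\[
\mathcal U_\pm(\zeta)=\ell(z)-|\varphi|^2+\chi_\pm(\xi,\varphi).
\]
Here $\chi_\pm$ is the linear function for which $\nabla\mathcal U_\pm(\zeta_\pm)=\eta_\pm$ holds exactly. It exists because $(\xi,\varphi)$ are coordinates on rays, while $\eta_\pm$ and $d\ell$ both take the value one on the radial vector $\zeta_\pm$. Its coefficients are negligible, because $\nabla\ell(u_\pm)=u_\mp$.

The increment
\[
g_\pm(\xi,\varphi,x)=\mathcal U_\mp(\mathcal M_\pm(x)\zeta)-\mathcal U_\pm(\zeta)
\]
depends only on $x$ and the ray of $\zeta$. Let $g^*_\pm$ be its value at $(\zeta_\pm,X_\pm)$. By the eigenvector equations, its gradient in $\zeta$ vanishes there, its derivative in $x$ is $a_\pm$, and $g_+^*+g_-^*=F$. Define the \emph{excess} $e_\pm$ of a run by
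\begin{equation}\label{excess}
g_\pm=a_\pm x+(g_\pm^*-a_\pm X_\pm)+e_\pm .
\end{equation}
By \eqref{euler}, the two constants in parentheses sum to zero. The excess and its gradient vanish at $(\zeta_\pm,X_\pm)$.

\emph{Local estimate.} Put $\varphi=\eps\hat\varphi$, $\tau_+=\alpha\tau$ and $\tau_-=(1-\alpha)\tau$. On compact sets of $(\hat\xi,\hat\varphi,\hat x)$ with $\hat x>0$, the difference $g_\pm-G_\pm-|\varphi|^2$ is negligible in $C^2$. By \eqref{limit},
\[
h^{-3}e_\pm\longrightarrow \hat x\,Q_\pm\Big(\hat\xi+\frac{\hat x}2v_\pm\Big)+\frac{Q_\pm(v_\pm)}{12}(\hat x-\tau_\pm)^2(\hat x+2\tau_\pm)+|\hat\varphi|^2
\]
in $C^2$ on such sets. The limit is nonnegative and has exactly one zero, at which its Hessian is positive definite. For small $\eps$, the function $e_\pm$ is therefore strictly convex on a fixed ball about that zero. This ball contains the rescaled point $(\zeta_\pm,X_\pm)$. Outside the ball, uniform convergence gives positivity. Consequently, on any fixed compact set of this kind and for small $\eps$, we have $e_\pm>0$ except at $(\zeta_\pm,X_\pm)$.

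\emph{Global estimate.} Consider any run of a regular solution. We first show that
\begin{equation}\label{coercive}
\int_0^xD_\pm(\xi_t)\,dt\ge cx\big(|\xi_0|^2+\min(x,1)^2\big).
\end{equation}
For $t\le x\le\delta_0$, \eqref{flow} gives $|\xi_t-\xi_0-tv_\pm|\le(C\delta_0+o(1))(|\xi_0|+x)$. Since $v_\pm\ne0$, we also have $\int_0^x|\xi_0+tv_\pm|^2dt\ge cx(|\xi_0|^2+x^2)$. This proves \eqref{coercive} for $x\le\delta_0$, where $\delta_0$ is a small constant. A longer run splits into pieces with lengths in $[\delta_0/2,\delta_0]$, so its integral is at least $cx$. This suffices because $\xi_0$ is bounded.

The convergence at $(\zeta_\pm,X_\pm)$ gives
\[
a_\pm-a_\pm^0=O(h^2),\qquad g_\pm^*-a_\pm X_\pm=\eps^2\big(m/2-\tau_\pm^3Q_\pm(v_\pm)/6+o(1)\big).
\]
By \eqref{map} and \eqref{fast}, $g_\pm\ge G_\pm-C\eps^2e^{-x/(2\eps)}-o(\eps^2)$. Let $c_0=\min_\pm\tau_\pm^3Q_\pm(v_\pm)/6>0$. Using \eqref{gain}, \eqref{coercive} and $|\xi_x|\le|\xi_0|+Cx$, we obtain, uniformly over all runs,
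\begin{equation}\label{global}
e_\pm\ge cx\big(|\xi|^2+\min(x,1)^2\big)-Ch^2x+\eps^2\big(c_0-Ce^{-x/(2\eps)}-C|\xi|-o(1)\big).
\end{equation}
Fix $M\ge1$ with $Ce^{-M/2}\le c_0/4$. If $x\ge M\eps$, then $C\eps^2|\xi|\le\frac c2x|\xi|^2+O(\eps^3)$, and hence
\begin{equation}\label{global2}
e_\pm\ge\tfrac c2x\big(|\xi|^2+\min(x,1)^2\big)-Ch^2x+\tfrac12c_0h^3 .
\end{equation}
The right side is positive unless $\hat x\ge c_0/(2C)$ and $|\hat\xi|^2+\hat x^2\le2C/c$. Since $|\hat\varphi|\le1$ by \eqref{fast}, the local estimate covers that case.

Take $\delta$ from Step 3 for this $M$. For small $\eps$, we have shown that every run of a regular solution satisfies:
\begin{itemize}
\item[P1:] if $x\ge M\eps$, then $e_\pm\ge0$, with equality only if $x=X_\pm$;
\item[P2:] if $x<M\eps$, then $e_\pm\ge-C\eps^2$, by \eqref{global};
\item[P3:] if $x>\delta$, then $e_\pm\ge c\delta^3$, by \eqref{global2}.
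\end{itemize}

\paragraph{Step 7: conclusion.}
Take an on--off schedule on $[0,L]$ with $n$ runs, open time $L_+$ and lockdown time $L_-$. Extend it by zero. Let $W_0$ be the state of the positive exponential solution of the lockdown mode, with $|I|=1$. Define $W$ and $\widetilde W$ by $W(0)=\widetilde W(-L)=W_0$. Both are regular, and by \eqref{apriori} the value $Z=W_0^\top JW(L)$ is comparable to $|I(L)|$.

Minimise $Z$ over the $n$ nonnegative run lengths, keeping $L_\pm$ fixed. A minimiser exists by compactness. Delete its empty runs and merge their neighbours. Every run other than the first and last can then be shifted in both directions, so it is stable.

By Step 3, with at most three exceptions, each run shorter than $M\eps$ is followed by one longer than $\delta$. By P2 and P3, such a pair has positive total excess when $\eps$ is small. With P1, the sum of all excesses is at least $-C\eps^2$. The increments $g_\pm$ telescope, and $\mathcal U_\pm=\log|I|+O(1)$. Summing \eqref{excess} therefore gives
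\[
\log Z\ge a_+L_++a_-L_--C,
\]
with $C$ independent of $L$ and $n$. The same bound holds for the original schedule, whose value of $Z$ is no smaller.

Apply this bound to $k$ repetitions of the schedule, and let $k\to\infty$. Gelfand's formula gives $\log\rho(\Phi_\sigma(L))\ge a_+L_++a_-L_-$. The averaging fact extends this to all schedules. By \eqref{euler}, $\Lambda_*=\alpha a_++(1-\alpha)a_-$. Also $\kappa:=a_+-a_-\to r^\top Vr>0$. This proves (a).

For (b), consider a periodic on--off schedule with duty-cycle $\alpha$ and growth rate $\Lambda_*$. Let $W$ and $\widetilde W$ be the positive Floquet solutions, which are regular. Given a run, let $\Phi$ be the propagator over a whole number of periods containing it in their interior. Let $\Phi_s$ be the propagator after shifting that run. By the Perron--Frobenius theorem,
\[
\rho(\Phi_s\Phi^k)/\rho(\Phi)^{k+1}\longrightarrow Z(s)/Z(0)\qquad(k\to\infty).
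\]
By (a), this limit is at least one, so every run is stable. The excesses over one period sum to zero. Step 3 and P1--P3 then force every run to have length $X_\pm$. \hfill$\square$

\subsection*{Proof of Theorem 2}

Assume $\gamma_1<\gamma_2$, and rescale $\beta$ so that $c_1\pi_1+c_2\pi_2=1$. Put
\[
\mu=c_1\pi_1\gamma_2+c_2\pi_2\gamma_1\in(\gamma_1,\gamma_2),\qquad R(s)=(1+\eps s)(s+\gamma_1)(s+\gamma_2),\qquad b(s)=\frac{R(s)}{s+\mu}.
\]
For constant $\beta>0$, the characteristic polynomial of \eqref{two} is a multiple of $R(s)-\beta(s+\mu)$. This cubic is negative at $-\gamma_1$ and positive at $-\gamma_2$. It therefore has three real roots, exactly one of which exceeds $-\gamma_1$. That root is the growth rate, and it also exceeds $-1/\eps$. It follows that $b$ maps $[\lambda_-,\lambda_+]$ increasingly onto $[\beta_-,\beta_+]$.

\paragraph{Step 1: reduction to the plane.}
Take a nonconstant periodic on--off schedule and its positive Floquet solution. Its exponent satisfies $\Lambda>-\gamma_1$. Write $\partial=d/dt$ and
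\[
x=\frac{I_1/\pi_1-I_2/\pi_2}{\gamma_2-\gamma_1}.
\]
Then $(\partial+\gamma_1)x=I_2/\pi_2$, $(\partial+\gamma_2)x=I_1/\pi_1$, and $R(\partial)x=\beta(\partial+\mu)x$.

For $s<\Lambda$, the operator $\partial-s$ has a positivity-improving inverse on functions of the form $e^{\Lambda t}$ times a periodic function. Hence $x>0$. We also have
\[
\big(R(\partial)-\beta_\pm(\partial+\mu)\big)x=(\beta-\beta_\pm)(c_1I_1+c_2I_2).
\]
The right side has constant sign and is not identically zero. Inverting the two factors whose roots lie below $-\gamma_1$ shows that $y=\dot x/x$ satisfies $\lambda_-<y<\lambda_+$.

The periodic function $y$ solves
\begin{equation}\label{plane}
\eps\ddot y+\tfrac12R''(y)\dot y=(y+\mu)\big(\beta-b(y)\big).
\end{equation}
Divide by $y+\mu$ and integrate by parts. With bars denoting time averages, we obtain
\begin{equation}\label{means}
\Lambda=\bar y,\qquad \bar\beta=\overline{b(y)}+\eps\,\overline{\dot y^2/(y+\mu)^2}.
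\end{equation}

Let $\mathcal C$ be the closure of the set of pairs $(\bar\beta,\Lambda)$ of all FPSPs. It is compact and lies in the half-plane $\Lambda\ge\lambda_-$. Letting the period tend to zero shows that it contains every point $(b(y),y)$ with $y\in[\lambda_-,\lambda_+]$. A supporting line of $\mathcal E$, written as $\Lambda=e+\kappa\bar\beta$, therefore has $\kappa\ge0$ and
\[
U(y):=y-e-\kappa b(y)\ge0\qquad\text{on }[\lambda_-,\lambda_+].
\]
Define the \emph{cost} of an arc of \eqref{plane} as
\begin{equation}\label{cost}
\int\left(U(y)-\frac{\kappa\eps\dot y^2}{(y+\mu)^2}\right)dt
=\int\left(\frac{U(y)}{|\dot y|}-\frac{\kappa\eps|\dot y|}{(y+\mu)^2}\right)|dy| .
\end{equation}
By \eqref{means}, a period of length $L$ has cost $L(\Lambda-e-\kappa\bar\beta)$. This is nonnegative for FPSPs. We show that it is nonnegative for our schedule too.

\paragraph{Step 2: pairing rises with falls.}
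A \emph{rise} is an increasing arc of \eqref{plane}, with on--off control, along which $\dot y$ vanishes at both ends. A \emph{fall} is the decreasing counterpart. On each closed run, $y$ is analytic and nonconstant. One period therefore splits into finitely many rises and falls.

Suppose that two rises have ranges $[y_1,y_2]$ and $[y_1',y_2']$ with $y_1<y_1'\le y_2<y_2'$. Their speeds agree at some level in $[y_1',y_2]$, by the intermediate value theorem. Exchange their continuations at that level. This gives rises with ranges $[y_1,y_2']$ and $[y_1',y_2]$, and the same total cost. Discard the second rise if its range is a point.

The sum of the squared lengths of the ranges strictly increases, and their endpoints belong to a fixed finite set. After finitely many exchanges, any two ranges are therefore nested or disjoint. Treat the falls in the same way.

A finite family of nondegenerate closed intervals, any two of them nested or disjoint, is determined by how often it covers almost every level. Indeed, its maximal members are the components of its union, and one can remove them and repeat. A periodic function crosses almost every level equally often in both directions, and the exchanges preserve these counts. The rises and falls can thus be grouped into pairs with equal ranges.

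\paragraph{Step 3: each pair costs at least as much as an FPSP.}
Fix a range $[y_1,y_2]\subset(\lambda_-,\lambda_+)$. Let $s_+(y)$ be the speed of the trajectory that leaves $(y,\dot y)=(y_1,0)$ with $\beta=\beta_+$. Let $s_-(y)$ be the speed of the trajectory that arrives at $(y_2,0)$ with $\beta=\beta_-$. Equation \eqref{plane} is linear in $\dot y$, and $\beta_-<b<\beta_+$ on the range. Both speeds are therefore defined on all of $[y_1,y_2]$, and each is positive except at its defining endpoint. They cross exactly once, since $s_+'>s_-'$ at any crossing.

Every rise with this range has speed at most $\min(s_+,s_-)$. To see this, apply scalar comparison to \eqref{plane}, with $y$ as the independent variable. Compare forwards with the $\beta_+$ trajectory through $(y_1,\delta)$ and backwards with the $\beta_-$ trajectory through $(y_2,\delta)$, then let $\delta\downarrow0$.

The second integrand in \eqref{cost} is nonincreasing in the speed. A cheapest rise therefore uses $\beta_+$ and then $\beta_-$. In the same way, a cheapest fall uses $\beta_-$ and then $\beta_+$. Together they form a closed orbit with one open run and one lockdown run.

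This orbit is the positive Floquet solution of that FPSP. Indeed, $x=\exp\int y$ gives $I_1,I_2>0$ because $y>-\gamma_1$. It then gives $E>0$ because $\bar y>-1/\eps$. The orbit's cost is therefore nonnegative, and so is the cost of every pair.

We have proved that
\[
\log\rho(\Phi_\sigma(t))\ge et+\kappa\int_0^t\beta
\]
for nonconstant on--off schedules on $[0,t]$. By the averaging fact, it holds for all schedules. Taking the supporting line at $\alpha$ gives $\Lambda(\sigma)\ge\mathcal E(\alpha)$ for every schedule with duty-cycle $\alpha$.

\paragraph{Step 4: attainment.}
For an FPSP with period $T$, Taylor's theorem and Wirtinger's inequality give
\[
\overline{b(y)}\ge b(\Lambda)-CT^2\,\overline{\dot y^2},
\]
where $C$ does not depend on $T$. For small $T$, \eqref{means} then yields $\bar\beta>b(\Lambda)$. Thus $\Lambda<\Lambda_{\rm av}(\alpha)$, which proves (c).

The point of the graph of $\mathcal E$ at $\alpha$ is a convex combination of at most two extreme points of the convex hull of $\mathcal C$. These belong to $\mathcal C$ and lie on the lower boundary of the hull. Write one of them as a limit of FPSPs, along which the duty-cycles converge in $[0,1]$ and the periods converge in $[0,\infty]$.

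If the duty-cycles tend to $0$ or $1$, Gronwall's inequality shows that the point is $(\beta_-,\lambda_-)$ or $(\beta_+,\lambda_+)$. Otherwise, the periods cannot tend to zero, by (c). Nor can they tend to infinity. The entries of the propagator of a run of length $t\ge1$ are comparable to $e^{\lambda_\pm t}$, so the limit would be an interior point of the chord, which is not extreme. The point therefore comes from an FPSP of finite positive period.

Each of these policies satisfies $\|\Phi(t)\|\le Ce^{\Lambda t}$ with its own growth rate $\Lambda$. Time-sharing uses $o(t)$ blocks up to time $t$, so its growth rate is at most the corresponding convex combination. With the lower bound of Step 3, this proves (a) and (b). \hfill$\square$

\end{document}
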